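# On Stable Oscillations of Gradient Descent: Beyond a Single Critical Direction

Claude

*Autonomous unpublished manuscript*

## Abstract

When its step size slightly exceeds the linear stability threshold of a minimum, gradient descent (GD) may settle into a stable period-2 cycle. Mulayoff and Stich (2026) gave a criterion for this event, assuming a positive definite Hessian with a simple top eigenvalue. We remove both assumptions. For every corank and every multiplicity, and for generic third and fourth derivatives, we find all small period-2 cycles and determine exactly which are stable. The criterion involves a damping inequality and a minimization under a semidefinite constraint, neither of which appears in the nondegenerate case. In particular, a generic isolated minimum with a singular Hessian and a simple top eigenvalue always supports a stable cycle. Its amplitude grows as the power $3/2$ of the excess step size, rather than $1/2$. For analytic losses we also remove genericity, obtaining an exact criterion when the Hessian is invertible and a sufficient one when the top eigenvalue is simple.

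## 1 Introduction

GD with step size $\eta$ is repelled from a minimum whose sharpness, the top Hessian eigenvalue, exceeds $2/\eta$. Neural networks are nevertheless often trained just beyond this threshold, at the edge of stability (Cohen et al., 2021). Nonlinear terms can then hold the iterates on a small cycle near the minimum. Chen and Bruna (2023) identified when this happens in one dimension. Mulayoff and Stich (2026, Thm. 1) found the multivariate condition, an inequality between the third and fourth derivatives of the loss.

Their theorem requires the Jacobian of GD to have exactly one eigenvalue on the unit circle. A Hessian with a $k$-dimensional kernel and a top eigenvalue of multiplicity $m$ produces $k+m$ such eigenvalues, and they pose this case as an open direction. Later work treats parts of it. Litman (2026) constructs branches of cycles for $k=0$ and any $m$. Regis (2026) gives a necessary condition for the linear stability of a given cycle. Gan (2026) studies manifolds of minima with $m=1$. To our knowledge, no criterion for the existence of a stable cycle was available for general $(k,m)$.

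Our main result, Theorem 1, is such a criterion. It is necessary and sufficient, uses only four derivatives at the minimum, and applies to isolated minima and to manifolds of minima. It also counts the stable cycles and gives their size. Its nondegeneracy conditions are explicit and hold generically for every Hessian (Proposition 1). For $(k,m)=(0,1)$ it reduces to the criterion of Mulayoff and Stich.

We then consider analytic losses for which these conditions may fail. Theorem 2 gives an exact criterion for $k=0$, with any multiplicity and any order of degeneracy. Theorem 3 shows that for $m=1$ the inequality of Mulayoff and Stich, suitably read, remains sufficient for a Lyapunov stable cycle at every isolated minimum, however singular.

## 2 Preliminaries

Let $\mathcal L:\mathbb R^d\to\mathbb R$ be $C^4$ near a local minimizer $x^*$. We normalize $x^*=0$ and $\mathcal L(0)=0$, and write
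$$H=\nabla^2\mathcal L(0),\qquad T=\mathcal D^3\mathcal L(0),\qquad U=\mathcal D^4\mathcal L(0).$$
We assume $\lambda=\lambda_{\max}(H)>0$ and set
$$K=\ker H,\quad E=\ker(H-\lambda I),\quad k=\dim K,\quad m=\dim E,\quad \varepsilon=\lambda-2/\eta .$$
Thus $\varepsilon>0$ means that $\eta$ exceeds the threshold $2/\lambda$. The vector $T[u,v]$ is defined by $\langle T[u,v],w\rangle=T[u,v,w]$. We write $\Pi$ for orthogonal projections and $^+$ for pseudoinverses. The symbols $\lesssim$ and $\asymp$ hide positive constants.

The GD map is $\psi(x)=x-\eta\nabla\mathcal L(x)$. A *cycle* always means a period-2 cycle $\{c+a,c-a\}$, with center $c$ and half-amplitude $a\ne0$. Its *multipliers* are the eigenvalues of $J_-J_+$, where $J_\pm=I-\eta\nabla^2\mathcal L(c\pm a)$.

**Definition 1 (Stability).** A cycle is *Lyapunov stable* if orbits starting close enough to it stay in any prescribed neighborhood of it. It is *stable* if, in addition, all nearby orbits converge to it.

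A cycle is *linearly stable* if all multipliers have modulus below one, and *linearly unstable* if some multiplier has modulus above one. The first property implies stability and the second excludes it.

The basic object of the paper is the quartic form
$$R(u)=\tfrac1{24}U[u]^4-\tfrac18\big\langle T[u,u],H^+T[u,u]\big\rangle , \tag{1}$$
with restrictions $R_K$ and $R_E$. For $(k,m)=(0,1)$ and a unit vector $e\in E$, the criterion of Mulayoff and Stich is $R(e)<0$.

## 3 Warmup

Two examples show that the sign of $R_E$ no longer decides stability once the Hessian has a kernel. In both, $\lambda=1$.

### 3.1 A Flat Direction Can Stabilize

Consider
$$\mathcal L(x,z)=\tfrac12x^2+x^2z+\gamma x^4+z^4 .$$
Here $R(e)=\gamma$. The points $(\pm t,z)$ form a cycle when $t^2+4z^3=0$ and $2z+4\gamma t^2=-\varepsilon$. These equations have a solution with $z\sim-\varepsilon/2$ and $t^2\sim\varepsilon^3/2$. Its multipliers are the squared eigenvalues of
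$$\begin{pmatrix}1+8\eta\gamma t^2&2\eta t\\-2\eta t&1-12\eta z^2\end{pmatrix}.$$
This matrix has nonreal eigenvalues and determinant $1-6\varepsilon^2+O(\varepsilon^3)$. The cycle is therefore stable for every $\gamma$, once $\varepsilon$ is small.

### 3.2 A Flat Direction Can Destabilize

Now consider
$$\mathcal L(x_1,x_2,z)=\tfrac12(1+\gamma z^2)(x_1^2+x_2^2)+zx_1x_2-\tfrac14(x_1^4+x_2^4).$$
This loss has a line of minimizers, and $R<0$ on $E\setminus\{0\}$. The points $(\pm\sqrt\varepsilon,0,0)$ form a cycle. Its multipliers in the $(x_2,z)$ plane are the squared eigenvalues of
$$\begin{pmatrix}1+\eta\varepsilon&\eta\sqrt\varepsilon\\-\eta\sqrt\varepsilon&1-\eta\gamma\varepsilon\end{pmatrix}.$$
The eigenvalues are nonreal and the determinant is $1+2(3-\gamma)\varepsilon+O(\varepsilon^2)$. For $\gamma<3$, perturbations rotate between the sharp and the flat direction and grow. Theorem 1 will show that no small stable cycle exists in this case.

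## 4 Oscillations at Minima with an Arbitrary Hessian

The third derivative couples $K$ and $E$. For $z\in K$ and $u,v\in E$, define
$$A(v)u=\Pi_KT[v,u],\qquad B(z)u=\Pi_ET[z,u],\qquad b(v)=A(v)v .$$
The symmetric operator $B(z)$ is the first-order change of the Hessian on $E$ under a displacement $z$. Note that $A(v)^{\mathsf T}z=B(z)v$. The coupling at the next order is the symmetric operator $C(v)$ on $K$ given by
$$\langle z,C(v)z\rangle=\tfrac12U[z,z,v,v]-\tfrac12\langle T[z,z],H^+T[v,v]\rangle+\langle T[z,v],(\lambda I-H)^+T[z,v]\rangle .$$

An oscillation along $v$ pushes its center in the direction $-b(v)$. On a cycle, this push must either vanish to leading order or be balanced by the growth of the loss along $K$. This gives two kinds of candidates.

**Candidates of the first kind.** Let
$$Z=\{e\in E:\ \|e\|=1,\ b(e)=0\}.$$
If $A(e)$ is onto for all $e\in Z$, then $Z$ is a compact manifold, possibly empty, with tangent space $\ker A(e)\cap e^\perp$. At a critical point $e$ of $R|_Z$ there are unique Lagrange multipliers $\kappa\in\mathbb R$ and $\zeta\in K$ with
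$$\kappa e+B(\zeta)e+\nabla R_E(e)=0, \tag{2}$$
and $\kappa=-4R(e)$. We call $e$ a candidate if $R(e)<0$. Let $s_1,\dots,s_k$ be the singular values of $A(e)$, with unit singular vectors satisfying $A(e)u_j=s_jp_j$. Define
$$D=\kappa I+B(\zeta)+\nabla^2R_E(e),\qquad \delta_j(e)=\langle p_j,C(e)p_j\rangle-\langle u_j,Du_j\rangle-\frac{2s_j^2}{\lambda}. \tag{3}$$

**Candidates of the second kind.** These are the solutions $(\zeta,\nu)\in K\times E$ of
$$\nabla R_K(\zeta)+\tfrac12b(\nu)=0,\qquad (I+B(\zeta))\nu=0,\qquad \nu\ne0 . \tag{4}$$
For such a solution, define
$$N=I+B(\zeta),\qquad M=\nabla^2R_K(\zeta)-A(\nu)N^+A(\nu)^{\mathsf T}.$$

**Definition 2 (Regular Minimizer).** The minimizer $x^*$ is *regular* if the following hold.

- **(R1)** Either $R>0$ on $K\setminus\{0\}$ (the *quartic case*, which includes $k=0$), or the minimizers near $x^*$ form a $C^1$ manifold of dimension $k\ge1$ (the *manifold case*).
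- **(R2)** $A(e)$ is onto for every $e\in Z$.
- **(R3)** Every critical point $e$ of $R|_Z$ is nondegenerate, has $R(e)\ne0$, has distinct $s_j$, and has all $\delta_j(e)\ne0$.
- **(R4)** In the quartic case, every solution of (4) has $\dim\ker N=1$ and $\det M\ne0$.

**Theorem 1 (Stable Oscillations for Any Corank and Multiplicity).** *Let $x^*$ be a regular local minimizer of a $C^4$ loss. There are a neighborhood $\mathcal U$ of $x^*$ and $\varepsilon_0>0$ such that, for $0<\varepsilon<\varepsilon_0$, the stable cycles in $\mathcal U$ correspond one-to-one to the following objects.*

**(I)** *Pairs $\pm e$ of local maximizers of $R|_Z$ with $R(e)<0$ and $\delta_j(e)>0$ for all $j\le k$. The corresponding cycle has*
$$c=O(\varepsilon),\qquad a=\pm\sqrt{\frac{\varepsilon}{4|R(e)|}}\;e+o(\varepsilon^{1/2}).$$

**(II)** *In the quartic case only, local minimizers $\zeta$ of $R$ on*
$$\mathcal S=\{\zeta\in K:\ I+B(\zeta)\preceq0\}$$
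*at which $\dim\ker(I+B(\zeta))=1$. The corresponding cycle has*
$$c=\varepsilon\zeta+o(\varepsilon),\qquad \|a\|\sim\sqrt{8R(\zeta)}\;\varepsilon^{3/2}.$$

*These cycles are linearly stable, and all other cycles in $\mathcal U$ are linearly unstable. In particular, a stable cycle exists if and only if an object of type (I) or (II) exists.*

The proof is in Section 6. At every minimizer, $T|_K=0$ and $R_K\ge0$, and in the manifold case $R_K=0$ (see Section 6.1). Subject to these constraints, regularity is generic.

**Proposition 1 (Genericity).** *Fix any nonzero $H\succeq0$. Among pairs $(T,U)$ with $T|_K=0$ and $R_K\ge0$, conditions (R1)–(R4) hold outside a semialgebraic subset of smaller dimension. The same is true of (R2) and (R3) among pairs with $T|_K=0$ and $R_K=0$.*

The proof is in Appendix II. Two special cases of the theorem are particularly simple.

**Corollary 1.** *Let $x^*$ be regular and $\varepsilon>0$ small.*

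1. *If $k=0$, a stable cycle exists near $x^*$ if and only if $R$ has a negative local maximum on the unit sphere of $E$.*
2. *If $m=1$ and $k\ge1$, then in the quartic case a stable cycle always exists near $x^*$.*

*Proof.* If $k=0$, then $Z$ is the whole sphere and $\mathcal S$ is empty. If $m=1$ and $k\ge1$, then (R2) forces $b(e)\ne0$, so $\mathcal S$ is a half-space not containing $0$. The positive quartic $R_K$ attains its minimum on the boundary of $\mathcal S$. ∎

For $m=1$, the first statement is the criterion of Mulayoff and Stich, and regularity just means $R(e)\ne0$. For $m>1$, it is incorrect to impose their inequality on all top eigenvectors, and also incorrect to impose it on some top eigenvector. Take
$$\mathcal L=\tfrac12\|x\|^2-x_1^4+x_2^4-\gamma x_1^2x_2^2 .$$
On the unit circle, $R=-1+(2-\gamma)x_2^2+\gamma x_2^4$ takes both signs. There is no small stable cycle for $\gamma=0$, and there is exactly one for $\gamma=3$.

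In Section 3.2, $Z$ consists of the four signed coordinate vectors of $E$, and $\delta_1=\gamma-3$ at each of them. In Section 3.1, $\mathcal S=\{\zeta\le-1/2\}$ and $8R(-1/2)=1/2$. Both agree with the direct computations.

The rank condition in (II) can fail robustly. Let
$$\mathcal L(x,X)=\tfrac12\|x\|^2+\tfrac12\langle x,Xx\rangle+\|X\|_F^4,$$
where $x\in\mathbb R^2$ and $X$ is a symmetric $2\times2$ matrix. Then $Z$ is empty and $B$ is an isomorphism. The strictly convex form $R_K$ is minimized over $\mathcal S$ at the point where $I+B(\zeta)=0$, with a positive definite Lagrange multiplier. These properties persist under small changes of $(T,U)$. Hence no regular minimizer with this Hessian and nearby derivatives has a small stable cycle.

## 5 Oscillations at Irregular Minima of Analytic Losses

Without regularity, four derivatives need not suffice. The loss $x^2/2-x^6$ has $R=0$ and has stable cycles with $6a^4=\varepsilon$, whereas $x^2/2+x^6$ has no cycles for $\varepsilon>0$. In particular, the "only if" part of the criterion of Mulayoff and Stich requires $R(e)\neq0$.

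For $H\succ0$ we can resolve every degeneracy. Fix a small $r_0>0$ and, following the center reduction of Litman (2026), define for small $a$
$$W(a)=\min_{\|c\|\le r_0}\tfrac12\big[\mathcal L(c+a)+\mathcal L(c-a)\big]-\tfrac\lambda2\|a\|^2 .$$
This function does not depend on the step size. Call $a\ne0$ a *crest point* if it is a strict local maximizer of $W$ on the sphere of radius $\|a\|$.

**Theorem 2 (Exact Criterion for an Invertible Hessian).** *Let $\mathcal L$ be analytic near $x^*$ and $H\succ0$. The following are equivalent.*

1. *Along some sequence $\varepsilon\downarrow0$ there are stable cycles converging to $x^*$.*
2. *For every small $\varepsilon>0$ there is a stable cycle, and these cycles converge to $x^*$ as $\varepsilon\downarrow0$.*
3. *Crest points with $W<0$ accumulate at $0$.*

For a singular Hessian and a simple top eigenvalue, we write the inequality of Mulayoff and Stich without an inverse:
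$$\sup_{q\in\mathbb R^d}\big\{2T[e,e,q]-\langle q,Hq\rangle\big\}>\tfrac13U[e]^4 . \tag{5}$$
This holds exactly when $b(e)\ne0$ or $R(e)<0$.

**Theorem 3 (Sufficient Condition for a Simple Top Eigenvalue).** *Let $\mathcal L$ be analytic near $x^*$, let $m=1$, and assume (5). Suppose that $x^*$ is an isolated minimizer or, more generally, that all other nearby minimizers have sharpness greater than $\lambda$.*

*Then for every small $\varepsilon>0$ there is a Lyapunov stable cycle, and these cycles converge to $x^*$ as $\varepsilon\downarrow0$. Every orbit starting close to such a cycle converges to a cycle, so the cycle is stable whenever it is isolated. Moreover, $\|a\|\asymp\varepsilon^{\omega}$ for a rational $\omega\ge1/2$, and $\omega>1/2$ if $b(e)\ne0$.*

No growth condition is imposed along $K$, and the set of minimizers may be singular. The cycles in these two theorems may have multiplier $1$, so linearization does not suffice. The proofs are in Appendices III–V.

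## 6 Derivations

This section proves Theorem 1. We reduce the problem to $K\oplus E$, locate all small cycles, and then compute their multipliers.

### 6.1 Cycles as Critical Points

Cycles are the critical points with $a\ne0$ of the edge coupling of Litman (2026),
$$f(c,a)=\tfrac12\big[\mathcal L(c+a)+\mathcal L(c-a)\big]-\|a\|^2/\eta .$$
Indeed, in the coordinates $(x,x')=(c+a,c-a)$,
$$2\eta\nabla f=\big(x'-\psi(x),\ x-\psi(x')\big). \tag{6}$$
In the coordinates $(c,a)$, the map $(x,x')\mapsto(\psi(x'),\psi(x))$ becomes
$$(c,a)\mapsto(c-\eta\nabla_cf,\ a+\eta\nabla_af).$$
Its Jacobian at a cycle is $I-\eta\Sigma G$, where $G=\nabla^2f(c,a)$ and $\Sigma=\operatorname{diag}(I,-I)$. Its characteristic polynomial is $\det(\mu^2I-J_-J_+)$.

As $(c,a,\varepsilon)\to0$, we have $-\Sigma G\to\operatorname{diag}(-H,H-\lambda I)$. So exactly $k+m$ eigenvalues $\sigma$ of $-\Sigma G$ tend to zero. We call them the *slow exponents*. They give the $k+m$ multipliers $(1+\eta\sigma)^2$ near $1$. The other multipliers stay strictly inside the unit disk, because $J_\pm\to I-2H/\lambda$. Linear stability is thus decided by the signs of
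$$\big(|1+\eta\sigma|^2-1\big)/\eta=2\operatorname{Re}\sigma+\eta|\sigma|^2 . \tag{7}$$

Write $c=z+y$ and $a=v+w$, with $z\in K$, $y\in K^\perp$, $v\in E$ and $w\in E^\perp$. Put $\rho=\|z\|+\|v\|$. The Hessian of $f$ in $(y,w)$ is invertible at the origin. Hence $\nabla_{(y,w)}f=0$ has a unique local solution, which is $C^3$ in $(z,v,\varepsilon)$ and satisfies
$$y=-\tfrac12H^+\big(T[z,z]+T[v,v]\big)+o(\rho^2),\qquad w=(\lambda I-H)^+T[z,v]+o(\rho^2)$$
as $(z,v,\varepsilon)\to0$. By uniqueness, $y$ is even and $w$ is odd in $v$. In particular $w=O(\rho\|v\|)$.

Let $\tilde f(z,v)$ be $f$ evaluated at this solution. It is even in $v$, and it is $C^4$ because its gradient is $C^3$. Small cycles correspond to pairs $(z,\pm v)$ of critical points of $\tilde f$ with $v\ne0$.

The cubic part of $f$ is $\frac16T[c]^3+\frac12T[c,a,a]$, and its quartic part is $\frac1{24}U[c]^4+\frac14U[c,c,a,a]+\frac1{24}U[a]^4$. Substitution gives
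$$\tilde f=\tfrac12\big\langle v,(\varepsilon I+B(z))v\big\rangle+R(z)+R(v)+\tfrac12\langle z,C(v)z\rangle+\mathrm{rem}, \tag{8}$$
where $\mathcal D^j\mathrm{rem}=o(\rho^{4-j})$ for $0\le j\le4$. The term $T[z]^3$ vanishes because $\tilde f(z,0)=\mathcal L(z+y)\ge0$, and the same inequality gives $R_K\ge0$. In the manifold case, the minimizers form a graph over a neighborhood of $0$ in $K$, so $\tilde f(z,0)\equiv0$.

### 6.2 Locating All Small Cycles

By (8), locally in $C^2$ as $\varepsilon\downarrow0$,
$$\begin{aligned}
\varepsilon^{-2}\tilde f(\varepsilon\zeta,\varepsilon^{1/2}\nu)&\to P_1=\tfrac12\langle\nu,(I+B(\zeta))\nu\rangle+R(\nu),\\
\varepsilon^{-4}\tilde f(\varepsilon\zeta,\varepsilon^{3/2}\nu)&\to P_2=\tfrac12\langle\nu,(I+B(\zeta))\nu\rangle+R(\zeta).
\end{aligned} \tag{9}$$
We use $P_2$ and candidates of the second kind only in the quartic case.

**Candidates give nondegenerate critical points.** A candidate of the first kind gives the critical point $(\zeta/\kappa,e/\sqrt\kappa)$ of $P_1$. Since $A(e)$ is onto, this point is nondegenerate exactly when the form $D$ is nondegenerate on $\ker A(e)=\mathbb Re\oplus T_eZ$. Homogeneity and (2) give
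$$De=2\nabla R_E(e)=-2\kappa e-2A(e)^{\mathsf T}\zeta .$$
So this splitting is $D$-orthogonal, and $\langle e,De\rangle=-2\kappa<0$. On $T_eZ$, the form $D$ is the Hessian of $R|_Z$. By (R3), the critical point is nondegenerate, and
$$D\prec0\text{ on }\ker A(e)\iff e\text{ is a local maximizer of }R|_Z . \tag{10}$$

A candidate of the second kind is a critical point of $P_2$. From (4) and $N^+\nu=0$ we obtain
$$\langle\zeta,b(\nu)\rangle=-\|\nu\|^2,\qquad \|\nu\|^2=8R(\zeta),\qquad M\zeta=3\nabla R_K(\zeta)=-\tfrac32b(\nu). \tag{11}$$
Thus $K=\mathbb R\zeta\oplus b(\nu)^\perp$ is $M$-orthogonal, and $\langle\zeta,M\zeta\rangle>0$. By (R4), $M$ is nondegenerate on $b(\nu)^\perp$, and
$$M\succ0\iff M\succ0\text{ on }b(\nu)^\perp . \tag{12}$$
Eliminating $E\cap\nu^\perp$ from $\nabla^2P_2$ leaves the matrix $M$ bordered by the vector $b(\nu)/\|\nu\|$, with zero in the corner. This matrix is invertible, so the critical point is nondegenerate.

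**There are finitely many candidates.** For the first kind this follows from compactness of $Z$. For the second kind, (4), (11) and (R1) give $\|\zeta\|\gtrsim1$ and $\|\nu\|^2\asymp\|\zeta\|^4$. Along an unbounded sequence of solutions, (4) would give
$$b(\nu/\|\nu\|)\to0,\qquad A(\nu/\|\nu\|)^{\mathsf T}\zeta/\|\zeta\|\to0,$$
contradicting (R2). So the solutions form a compact set of isolated points.

By (9) and the inverse function theorem, each of these critical points has a fixed neighborhood containing exactly one critical point of the rescaled function, for all small $\varepsilon$. This produces one cycle per candidate, up to sign, with the asymptotics stated in Theorem 1.

**There are no other cycles.** Take any sequence of critical points $(z,v)\to0$ with $v\ne0$ and $\varepsilon\downarrow0$. Passing to a subsequence, let $\hat v=v/\|v\|\to e$. By (8) and evenness in $v$,
$$\nabla_z\tilde f(z,0)+\tfrac12\|v\|^2b(\hat v)=O(\rho\|v\|^2), \tag{13}$$
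$$\varepsilon\hat v+A(\hat v)^{\mathsf T}z+\|v\|^2\nabla R_E(\hat v)=O(\|z\|^2)+o(\rho^2). \tag{14}$$

Suppose $b(e)=0$. By (R2), the map $(\varepsilon,z)\mapsto\varepsilon e+A(e)^{\mathsf T}z$ is injective. So (14) gives $\varepsilon+\|z\|\lesssim\|v\|^2$. Along a subsequence, $(\varepsilon,z)/\|v\|^2$ converges to a solution $(\kappa,\zeta)$ of (2) with $\kappa\ge0$. By (R3), $\kappa>0$. The points rescaled as in the first line of (9) therefore converge to the critical point given by a candidate of the first kind.

Suppose $b(e)\ne0$. In the manifold case this contradicts (13). In the quartic case, $\nabla_z\tilde f(z,0)=\nabla R_K(z)+o(\|z\|^3)$, so (13) gives $\|v\|^2\asymp\|z\|^3$. Pairing (13) with $z$ gives $-\langle z,b(\hat v)\rangle\asymp\|z\|$. Pairing (14) with $\hat v$ then gives $\varepsilon\asymp\|z\|$. A subsequence of $(z/\varepsilon,v/\varepsilon^{3/2})$ therefore converges to a candidate of the second kind.

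In both cases, local uniqueness shows that the subsequence eventually consists of cycles already constructed. Since the sequence was arbitrary, there are $\mathcal U$ and $\varepsilon_0$ for which no other cycle exists.

### 6.3 Computing the Multipliers

We use two perturbation lemmas, proved in Appendix I.

**Lemma 1 (Slow Block).** *Let $(X_{ij})_{i,j=1,2}$ be a family of block matrices. Suppose that $X_{11}\to0$, that $X_{12},X_{21}=O(\rho)$ with $\rho\to0$, and that $X_{22}$ has an invertible limit. Then the eigenvalues tending to zero are those of a matrix*
$$\big(I+O(\rho^2)\big)\big(X_{11}-X_{12}X_{22}^{-1}X_{21}\big).$$
*The others converge to the eigenvalues of $\lim X_{22}$.*

**Lemma 2 (Weakly Damped Rotation).** *Let $\Lambda=t\Omega_t+t^2(S+o(1))$ as $t\downarrow0$, with $S$ real symmetric. Suppose the real skew-symmetric matrices $\Omega_t$ converge to $\Omega$ and have the same rank as $\Omega$, and that the nonzero eigenvalues of $\Omega$ are simple.*

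*Then each nonzero eigenvalue $is$ of $\Omega$, with unit eigenvector $\chi$, gives an eigenvalue of $\Lambda$ with imaginary part $t(s+o(1))$ and real part $t^2(\chi^*S\chi+o(1))$. The remaining eigenvalues are $t^2(\mu+o(1))$, where $\mu$ runs over the eigenvalues of the form $S$ on $\ker\Omega$.*

Apply Lemma 1 to $-\Sigma G$, split into the variables $(z,v)$ and $(y,w)$. The corresponding Schur complement of $G$ is $\nabla^2\tilde f$. So the slow exponents are the eigenvalues of
$$\Lambda=\big(I+O(\rho^2)\big)\begin{pmatrix}-\tilde f_{zz}&-\tilde f_{zv}\\ \tilde f_{vz}&\tilde f_{vv}\end{pmatrix}. \tag{15}$$

**First kind.** Put $t=\|v\|$, so that $(\varepsilon,z)=t^2(\kappa,\zeta)+o(t^2)$. By (8),
$$\Lambda=t\begin{pmatrix}0&-A(\hat v)\\A(\hat v)^{\mathsf T}&0\end{pmatrix}+t^2\begin{pmatrix}-C(e)&0\\0&D\end{pmatrix}+o(t^2).$$
Lemma 2 applies by (R2) and (R3). The eigenvalues $\pm is_j$ of $\Omega$ have eigenvectors $(p_j,\mp iu_j)/\sqrt2$. For the corresponding exponents, (7) equals $-t^2(\delta_j(e)+o(1))$. The remaining exponents are $t^2(\mu+o(1))$, with $\mu$ an eigenvalue of $D$ on $\ker A(e)$.

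None of these leading coefficients vanishes. By (10), the cycle is linearly stable if $e$ is of type (I), and linearly unstable otherwise.

**Second kind.** Put $t=\sqrt\varepsilon$, so that $\rho\asymp t^2$ and $\|v\|\asymp t^3$. The map $\nabla_v\tilde f(z,\cdot)$ is odd and $C^3$, so $\tilde f_{vv}v-\nabla_v\tilde f=O(\|v\|^3)$. At a critical point this gives $\tilde f_{vv}\hat v=O(t^6)$. In the splitting $K\oplus\mathbb R\hat v\oplus(E\cap\hat v^\perp)$, equations (8) and (15) yield
$$\frac\Lambda\varepsilon=\begin{pmatrix}-t^2Q_t&-tn_t&-tA_t\\ tn_t^{\mathsf T}&0&0\\ tA_t^{\mathsf T}&0&N_t\end{pmatrix}+O(t^4).$$
Here $Q_t\to\nabla^2R_K(\zeta)$ and $n_t\to n=b(\nu)/\|\nu\|\ne0$. The blocks $A_t$ and $N_t$ converge to the restrictions of $A(\nu)$ and $N$ to $E\cap\nu^\perp$.

By (R4), Lemma 1 applies again. It gives $m-1$ exponents $\varepsilon(\mu+o(1))$, with $\mu$ a nonzero eigenvalue of $N$. The others are $\varepsilon$ times the eigenvalues of
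$$t\begin{pmatrix}0&-n_t\\n_t^{\mathsf T}&0\end{pmatrix}+t^2\begin{pmatrix}-M&0\\0&0\end{pmatrix}+o(t^2).$$
By Lemma 2, $k-1$ of these exponents are $-\varepsilon^2(\mu+o(1))$, with $\mu$ an eigenvalue of $M$ on $n^\perp$. The last two satisfy
$$|\sigma|^2=O(\varepsilon^3),\qquad 2\operatorname{Re}\sigma=-\varepsilon^2\big(\langle n,Mn\rangle/\|n\|^2+o(1)\big).$$
By (7) and (12), the cycle is linearly stable if $N\preceq0$ and $M\succ0$, and linearly unstable otherwise.

It remains to identify these conditions with (II). Let $\zeta\in\mathcal S$ have $\ker(I+B(\zeta))=\mathbb Re$, with $\|e\|=1$. Near $\zeta$, the set $\mathcal S$ is given by the smooth constraint $\lambda_{\max}(I+B(\cdot))\le0$. At $\zeta$ this constraint has gradient $b(e)\ne0$ and Hessian $-2A(e)N^+A(e)^{\mathsf T}$.

Since $\nabla R_K(\zeta)\ne0$, the Lagrange multiplier at a local minimizer is positive. Writing it as $\|\nu\|^2/2$ with $\nu\in\mathbb Re$, the first-order conditions become (4), and the Hessian of the Lagrangian is $M$. As $M$ is nondegenerate on the tangent space $b(\nu)^\perp$, such a point is a local minimizer exactly when (12) holds. This proves Theorem 1. ∎

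## 7 Related Work

**Cycles at the edge of stability.** The criteria of Chen and Bruna (2023) and Mulayoff and Stich (2026) concern $(k,m)=(0,1)$. The function $f$, the center reduction and the quartic (1) for an invertible Hessian appear in Litman (2026). He shows that nondegenerate critical points of this quartic on the sphere of $E$ generate branches of cycles. For $k=0$, Section 6.2 recovers those branches.

Regis (2026) proves that $G$ has signature $(d,d)$ at every linearly stable cycle, and notes that its determinant does not detect nonreal multipliers leaving the disk. The numbers $\delta_j$ decide exactly that event. Regis (2026) and Regis and Chewi (2026) also describe linear stability as a min–max property in special cases. Appendix III adapts the signature argument of Regis to degenerate cycles.

**Singular Hessians.** MacDonald et al. (2025) and MacDonald and Vidal (2026) analyze GD near flattest points of a smooth manifold of minimizers. Their results include convergence rates, which we do not study. Gan (2026) obtains stable cycles for the dynamics projected onto the normal space of such a manifold, with $m=1$. Our cycles are orbits of GD itself.

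The view of GD as minimizing the loss under a sharpness constraint is due to Damian et al. (2023), and its semidefinite form to Cohen et al. (2025). Type (II) identifies when a solution of the limiting constrained problem is realized by a stable cycle.

**Bifurcation theory.** Kuznetsov et al. (2004) study the fold–flip bifurcation of generic maps. At a minimum, the quadratic fold coefficient vanishes because $T|_K=0$, so our setting is degenerate from that viewpoint. Lyapunov–Schmidt reduction and rescaling at a multiple eigenvalue are classical; see, for example, Mugnai and Pistoia (2007). Appendix III uses the classical notion of Krein signature and the finite-length argument of Łojasiewicz, in the discrete form of Absil et al. (2005).

## 8 Conclusion, Limitations, and Future Directions

We classified the small stable cycles of GD at regular minima of any corank and multiplicity. With a singular Hessian, the original inequality is neither necessary nor sufficient, and conditions (I) and (II) replace it. For analytic losses we also treated irregular minima with $k=0$ or $m=1$.

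**Limitations and future directions.** We do not classify irregular minima with a singular Hessian. These include the flattest points of a manifold of minimizers with $m=1$, for which Theorem 3 gives only a sufficient condition. Also, the absence of a stable period-2 cycle does not imply that GD leaves the minimum. The rotation in Section 3.2 suggests that other small attractors can take its place, and describing them remains open.

# Appendix

## I Proofs of Lemmas 1 and 2

*Lemma 1.* The graph of a matrix $P$ is invariant if
$$X_{21}+X_{22}P=P(X_{11}+X_{12}P).$$
The implicit function theorem gives a solution $P\to0$, and the equation then shows $P=O(\rho)$. The restriction to the graph is $\Lambda=X_{11}+X_{12}P$, and the induced map on the quotient is $X_{22}-PX_{12}$. Substituting $P=X_{22}^{-1}(P\Lambda-X_{21})$ gives
$$(I-X_{12}X_{22}^{-1}P)\Lambda=X_{11}-X_{12}X_{22}^{-1}X_{21}.\qquad∎$$

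*Lemma 2.* Since $\Lambda/t\to\Omega$, each simple eigenvalue $is$ continues to an eigenvalue $\sigma/t$, with a unit eigenvector $\chi_t\to\chi$. Taking real parts in $\sigma=\chi_t^*\Lambda\chi_t$ removes the skew term and proves the first claim.

The rank is constant, so we may conjugate by orthogonal matrices tending to $I$ and assume $\ker\Omega_t=\ker\Omega$. Now apply Lemma 1 to $\Lambda/t$, with first block $\ker\Omega$ and $\rho=t$. ∎

## II Proof of Proposition 1

The data $(b,R_K,R_E,C)$ are independent polynomial coordinates on the space of pairs $(T,U)$ with $T|_K=0$, completed by the remaining tensor blocks. Indeed, $b$ is a block of $T$, and each of the others is a separate block of $U$, rescaled, plus a polynomial in $T$. We may therefore count dimensions in these data. All sets below are semialgebraic.

Nonnegative quartics $R_K$ with a nontrivial zero lie on the boundary of the cone of nonnegative quartics. This handles (R1).

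For (R2) and (R3), fix a unit vector $e\in E$. Since $e$ ranges over a set of dimension $m-1$, it suffices to show that failure at $e$ has codimension at least $m$. The linear map $b\mapsto A(e)$ is onto the $k\times m$ matrices, so $b(e)=0$ has codimension $k$.

If $k\ge1$, failure of the $k\times(m-1)$ matrix $A(e)|_{e^\perp}$ to be onto adds codimension $\max(m-k,0)$. If $k=0$, (R2) cannot fail.

Now let $A(e)$ be onto. A quartic form can have any Taylor polynomial of degree two at $e$ on the sphere, and hence on $Z$. So criticality adds codimension $m-1-k$. Each failure of (R3) adds at least one more. Degeneracy and $R(e)=0$ are proper conditions on $R_E$, a repeated singular value is a proper condition on $A(e)$, and $\delta_j(e)=0$ is a proper affine condition on $C$. None of this involves $R_K$, which proves the second statement of the proposition.

For (R4), fix nonzero $\zeta$ and $\nu$. We need codimension at least $k+m+1$. The map $b\mapsto N$ is affine and onto the symmetric operators on $E$, so $N\nu=0$ has codimension $m$. The first equation of (4) imposes $k$ independent affine conditions on $R_K$. A larger kernel of $N$ adds at least one condition.

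Finally, $\det M=0$ is also a proper condition. Adding $t\langle\zeta,z\rangle^2\|\Pi_{\zeta^\perp}z\|^2$ to $R_K(z)$ preserves (4) and adds $2t\|\zeta\|^4\Pi_{\zeta^\perp}$ to $M$. Since $\langle\zeta,M\zeta\rangle>0$ by (11), the result is positive definite for large $t$. ∎

## III Nonlinear Stability of Cycles of Definite Type

From now on $\mathcal L$ is analytic. We use the following standard facts (see van den Dries and Miller, 1996).

- **Łojasiewicz inequality.** If $V$ is analytic and $V(x_0)=0$, then $|V|^{1-\vartheta}\lesssim\|\nabla V\|$ near $x_0$, for some $\vartheta\in(0,1)$.
- **Curve selection.** Sets defined by first-order formulas from polynomials and analytic functions restricted to compact boxes are globally subanalytic. Each accumulation point of such a set is the endpoint of a subanalytic arc in the set.
- **Puiseux expansion.** A bounded, globally subanalytic function on $(0,r)$ has a convergent expansion in nonnegative rational powers near $0$, which can be differentiated term by term.

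Consider a cycle with $(c,a,\varepsilon)$ small, and let $f_*=f(c,a)$. We say it has *type* $\tau\in\{\pm1\}$ if
$$\tau\big(\|\xi\|^2-\|\alpha\|^2\big)>0$$
for every complex eigenvector $(\xi,\alpha)$ of $-\Sigma G$ whose eigenvalue is a slow exponent with $|1+\eta\sigma|\ge1$.

**Lemma 3.** *Let the cycle have type $\tau$.*

*(a) Suppose that $(c,a)$ locally minimizes $\tau f$ on some smooth $d$-dimensional submanifold $\mathcal M$. Then the cycle is Lyapunov stable, and every nearby orbit converges to a cycle.*

*(b) Suppose that the cycle is stable. Then $\tau G$ has exactly $d$ negative eigenvalues, and $-\tau(f-f_*)\lesssim\|\nabla f\|^2$ near $(c,a)$.*

*Proof.* **Step 1: the multipliers.** An eigenvector $\chi$ satisfies $\chi^*G\chi=-\sigma\chi^*\Sigma\chi$. By the type condition, a slow exponent with $|1+\eta\sigma|\ge1$ is therefore real, and hence nonnegative. Conversely, every nonnegative eigenvalue of $-\Sigma G$ is slow.

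For $\sigma\ge0$, let $\mu_1(\sigma)\le\dots\le\mu_{2d}(\sigma)$ be the eigenvalues of $\tau(G+\sigma\Sigma)$. The form $\tau\Sigma$ is positive definite on the kernel of this matrix. So each $\mu_i$ has positive one-sided derivatives at its zeros, and once it is nonnegative it stays positive afterwards. For large $\sigma$ we have $\mu_d<0<\mu_{d+1}$. Thus $\mu_d(0)<0$, and a positive exponent exists exactly when $\mu_{d+1}(0)<0$.

In case (a), $\tau G\succeq0$ on the tangent space of $\mathcal M$, so $\mu_{d+1}(0)\ge0$. In case (b), there is no positive exponent. In both cases, $\tau G$ has exactly $d$ negative eigenvalues, and every multiplier other than $1$ lies in the open unit disk.

**Step 2: a Lyapunov function.** We now use the coordinates $(x,x')$. Put $J=J_-J_+$ and $\mathcal N=\ker(J-I)$. By (6),
$$\ker G=\{(n,J_+n):n\in\mathcal N\}.$$
For such a vector, $\|\xi\|^2-\|\alpha\|^2=\langle n,J_+n\rangle$. So $\tau J_+$ is positive definite on $\mathcal N$.

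The matrix $J_+(J-I)$ is symmetric. The range of $J-I$ is therefore $J_+$-orthogonal to $\mathcal N$, and hence complementary to it. On this range, $J$ has spectral radius below one. Consequently there is a quadratic form $Q\ge0$ with kernel $\mathcal N$ such that $Q(Jh)\le\gamma_0Q(h)$ for some $\gamma_0<1$.

For $x$ near $c+a$, define
$$h(x)=\psi^2(x)-x,\qquad \varphi(x)=2\eta\tau\big[f(x,\psi(x))-f_*\big].$$
By (6), $\nabla\varphi=-\tau\,\mathcal D\psi(x)h(x)$. Taylor expansion gives, as $x\to c+a$,
$$\varphi(\psi^2x)-\varphi(x)=-\tau\langle h,J_+h\rangle-\tfrac\tau2\langle h,J_+(J-I)h\rangle+o(1)\|h\|^2,$$
$$h(\psi^2x)=Jh+o(1)\|h\|.$$
The quadratic form in the first line is negative definite on $\mathcal N$. So, for each sufficiently large $\Gamma$, the analytic function $V=\varphi+\Gamma Q(h)$ satisfies
$$V(x)-V(\psi^2x)\gtrsim\|h(x)\|^2,\qquad\|\nabla V(x)\|\lesssim\|h(x)\| \tag{16}$$
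near $c+a$, and $V(c+a)=0$.

**Step 3: proof of (a).** Since $\tau J_+\succ0$ on $\mathcal N$, the space $\mathbb R^d\times\mathcal N^\perp$ is a complement of $\ker G$. It therefore contains a $d$-dimensional subspace $\mathcal E$ on which $\tau G\prec0$. This subspace is transverse to $\mathcal M$.

Every nearby point is joined to $\mathcal M$ by a short segment parallel to $\mathcal E$, along which $\tau f$ is strongly concave. Since $\tau(f-f_*)\ge0$ on $\mathcal M$, we get
$$-\tau(f-f_*)\lesssim\|\Pi_{\mathcal E}\nabla f\|^2 .$$
At $(x,\psi(x))$ we have $2\eta\nabla f=(0,-h)$. Hence $-\varphi\lesssim\operatorname{dist}(h,\mathcal N)^2\lesssim Q(h)$, and $V\ge0$ near $c+a$ for large $\Gamma$.

By (16), the Łojasiewicz inequality and concavity of $V\mapsto V^\vartheta$,
$$V(x)^\vartheta-V(\psi^2x)^\vartheta\gtrsim\|h(x)\| .$$
This also holds when $V(x)=0$, since (16) then forces $h(x)=0$. While a $\psi^2$-orbit stays in the neighborhood, its length is thus $O(V(x_0)^\vartheta)$. For $x_0$ close to $c+a$, the orbit never leaves and converges to a nearby fixed point of $\psi^2$.

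**Step 4: proof of (b).** Along nearby orbits, $V$ decreases to $0$. So $V\ge0$, which gives $-\varphi\lesssim\|h\|^2$. By (6), both $\|x'-\psi(x)\|$ and $\|h(x)\|$ are $O(\|\nabla f(x,x')\|)$. Hence $f(x,x')=f(x,\psi(x))+O(\|\nabla f(x,x')\|^2)$, and the claim follows. ∎

## IV Proof of Theorem 2

By strong convexity, the minimizer $c(a)$ in the definition of $W$ is unique and analytic. Put
$$\Phi_\varepsilon(a)=f(c(a),a)=W(a)+\tfrac\varepsilon2\|a\|^2 .$$
Small cycles correspond to nonzero critical points of $\Phi_\varepsilon$.

**Step 1: a small cycle is stable if and only if $a$ is a strict local maximizer of $\Phi_\varepsilon$.** An eigenvector for a slow exponent satisfies $(\sigma I+f_{cc})\xi=-f_{ca}\alpha$. Since $f_{cc}\to H\succ0$ and $f_{ca}\to0$, all small cycles have type $-1$.

If $a$ is a strict local maximizer, apply Lemma 3(a) to the graph of $c(\cdot)$. By the Łojasiewicz inequality, nearby critical points of $\Phi_\varepsilon$ have the same value as $a$. So $a$ is an isolated critical point, and the cycle is stable.

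Conversely, let the cycle be stable and put $g=\Phi_\varepsilon-\Phi_\varepsilon(a)$. By Lemma 3(b), $g\le C_0\|\nabla g\|^2$ near $a$, and $G$ has exactly $d$ positive eigenvalues. As $f_{cc}\succ0$, its Schur complement satisfies $\nabla^2g(a)\preceq0$. Hence $g_+=\max(g,0)$ is $o(r^2)$ within distance $2r$ of $a$.

Suppose $g(a_0)>0$ at a small distance $r$ from $a$. Fix $\mu>0$ with $4C_0\mu^2<1$, and maximize
$$\sqrt{g_+(a')}-\mu\|a'-a_0\|\qquad\text{over }\|a'-a_0\|\le r .$$
This function is positive at $a_0$ and negative on the boundary. At a maximizer, therefore, $g>0$ and $\|\nabla g\|^2\le4\mu^2g$. This contradicts $g\le C_0\|\nabla g\|^2$. So $a$ is a local maximizer, and it is strict because a stable cycle is isolated.

**Step 2: (1) implies (3).** By Step 1 and curve selection, there is an arc $(a(r),\varepsilon(r))\to0$ with $\|a(r)\|=r$ and $\varepsilon(r)>0$, along which $a(r)$ is a strict local maximizer of $\Phi_{\varepsilon(r)}$. Each $a(r)$ is a crest point. Moreover,
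$$\nabla W(a(r))=-\varepsilon(r)a(r),\qquad\text{so}\qquad\frac{d}{dr}W(a(r))=-r\varepsilon(r). \tag{17}$$
Integration gives $W(a(r))<0$.

**Step 3: (3) implies (2).** Choose a subanalytic arc $a(r)$ of crest points with $\|a(r)\|=r$ and $W(a(r))<0$. Define $\varepsilon(r)$ as the Lagrange multiplier in (17). Since $\nabla W(a)=(H-\lambda I)a+O(\|a\|^3)$, the limits $\varepsilon_*$ of $\varepsilon(r)$ and $\theta_*$ of $a(r)/r$ exist and satisfy $H\theta_*=(\lambda-\varepsilon_*)\theta_*$. In particular, $\varepsilon_*\ge0$.

The second-order condition on spheres gives $H-(\lambda-\varepsilon_*)I\preceq0$ on $\theta_*^\perp$. If $\varepsilon_*>0$, then $E\subset\theta_*^\perp$ and this fails. So $\varepsilon_*=0$. By (17) and Puiseux expansion, $\varepsilon(r)$ is positive and strictly increasing for small $r$, and it takes all small positive values.

Fix a small $r_1$. Since
$$\frac d{dr}\Phi_{\varepsilon(r_1)}(a(r))=r\big(\varepsilon(r_1)-\varepsilon(r)\big),$$
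the point $a(r_1)$ is a strict maximizer along the arc.

Let $\ell(r)\in(0,r]$ be the largest radius, capped at $r$, of an open neighborhood of $a(r)$ in its sphere on which $a(r)$ is the unique maximizer of $W$. This function is subanalytic, and hence continuous for small $r$. For $a'$ near $a(r_1)$ we therefore have $W(a')\le W(a(\|a'\|))$, with equality only on the arc. So $a(r_1)$ is a strict local maximizer of $\Phi_{\varepsilon(r_1)}$, and Step 1 gives (2).

Finally, (2) clearly implies (1). ∎

## V Proof of Theorem 3

**Step 1: construction of the cycles.** For a unit vector $\theta$ near $e$, write
$$\tfrac12\big[\mathcal L(c+t\theta)+\mathcal L(c-t\theta)\big]=\mathcal L(c)+u\,g(c,\theta,u),\qquad u=t^2 .$$
The function $g$ is analytic, and $g(0,\theta,0)=\frac12\langle\theta,H\theta\rangle$ has a nondegenerate maximum on the sphere at $e$. This maximum continues analytically to a point $\theta(c,u)$, with value $S(c,u)$. We have $S(c,0)=\frac12\lambda_{\max}(\nabla^2\mathcal L(c))$ and
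$$S(c,u)=\tfrac\lambda2+\tfrac12T[e,e,c]+\tfrac u{24}U[e]^4+O(\|c\|^2+u^2).$$

For a small fixed $r_0$, put
$$p(u)=\min_{\|c\|\le r_0}\big\{\mathcal L(c)+uS(c,u)\big\}.$$
Comparison with $c=0$ shows that a minimizer satisfies $\mathcal L(c)=O(u)$ and $S(c,u)\le S(0,u)$. Any limit point as $u\downarrow0$ is thus a minimizer of $\mathcal L$ with sharpness at most $\lambda$. By assumption it is $0$. Hence $p(u)=\lambda u/2+o(u)$.

Choose $q$ for which the expression in braces in (5) exceeds $\frac13U[e]^4$. Testing $c=-uq/2$ gives
$$p(u)\le\tfrac\lambda2u-\tfrac{u^2}8\big(2T[e,e,q]-\langle q,Hq\rangle-\tfrac13U[e]^4\big)+O(u^3).$$
The Puiseux expansion of $p$ therefore begins
$$p(u)=\tfrac\lambda2u-\gamma u^\beta+\cdots,\qquad\gamma>0,\quad1<\beta\le2 .$$
If $b(e)\ne0$, the supremum in (5) is infinite, so $\beta<2$.

For small $u>0$, choose $\eta$ by $1/\eta=p'(u)$. Then $\varepsilon\sim2\gamma\beta u^{\beta-1}$ takes all small positive values, and $t\asymp\varepsilon^{\omega}$ with $\omega=1/(2\beta-2)$.

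Let $c$ attain $p(u)$, put $\theta=\theta(c,u)$, and define $\hat f(c',t')=f\big(c',t'\theta(c',t'^2)\big)$. The function
$$\hat f(c',t')-\big[p(t'^2)-t'^2/\eta\big] \tag{18}$$
is nonnegative and vanishes at $(c,t)$. At $t'=t$, the bracket has derivative zero and second derivative $4up''(u)=o(1)$. So $(c,t)$ is critical for $\hat f$, and $(c,a)=(c,t\theta)$ is a cycle.

**Step 2: the Hessian.** All asymptotics below are for $u\downarrow0$. At the cycle, put $\Delta=f_{ca}=tT[e]+o(t)$, a symmetric matrix. Taylor expansion in $a$ and $\nabla_af=0$ give
$$f_{aa}\theta=t^{-1}(f_{aa}a-\nabla_af)=\tfrac13t^2U[e,e,e]+o(t^2). \tag{19}$$
Let $Y$ be the inverse of the form $-f_{aa}$ on $\theta^\perp$, extended by zero. It is bounded because $m=1$. The Hessian of $\hat f$ is the Schur complement of $G$ obtained by eliminating $\theta^\perp$. Its blocks are
$$\hat H=f_{cc}+\Delta Y\Delta\to H,\qquad \hat f_{ct}=\Delta\theta+O(t^3),\qquad\hat f_{tt}=O(t^2).$$
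The Hessian of (18) is positive semidefinite. Hence
$$\hat H\succeq0,\qquad|\hat f_{ct}^{\mathsf T}\xi|^2\le o(1)\,\xi^*\hat H\xi\quad\text{for all }\xi\in\mathbb C^d. \tag{20}$$

**Step 3: the cycles have type $+1$ for small $u$.** Suppose not. Then along a sequence $u\downarrow0$ there are $\sigma\to0$ and vectors with $\|\xi\|\le\|\alpha\|=1$ such that $2\operatorname{Re}\sigma\ge-\eta|\sigma|^2$ and
$$(\sigma I+f_{cc})\xi=-\Delta\alpha,\qquad(\sigma I-f_{aa})\alpha=\Delta\xi . \tag{21}$$
Write $\alpha=\alpha_1\theta+\alpha_\perp$, choosing the phase so that $\alpha_1\ge0$. By (19), the two components of the second equation give
$$\alpha_\perp=Y\Delta\xi+o(t),\qquad\alpha_1\to1,\qquad\sigma\alpha_1=\hat f_{ct}^{\mathsf T}\xi+O(t^2). \tag{22}$$
In particular, $\sigma=O(t)$ and
$$\alpha^*f_{aa}\alpha=\tfrac13t^2U[e]^4-\xi^*\Delta Y\Delta\xi+o(t^2).$$

Multiply the equations in (21) by $\xi^*$ and $\alpha^*$ respectively, add them, and take real parts. The right-hand sides cancel, leaving
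$$\xi^*\hat H\xi=\tfrac13t^2U[e]^4-(1+\|\xi\|^2)\operatorname{Re}\sigma+o(t^2)\le\tfrac13t^2U[e]^4+\eta|\sigma|^2+o(t^2). \tag{23}$$
So $\xi^*\hat H\xi=O(t^2)$. Now (20) and (22) improve the bound on $\sigma$ to $\sigma=o(t)$. The first equation of (21) then gives $\hat H\xi=-tT[e,e]+o(t)$. Together with (23),
$$0\le(\xi+tq)^*\hat H(\xi+tq)\le t^2\big(\tfrac13U[e]^4-2T[e,e,q]+\langle q,Hq\rangle\big)+o(t^2).$$
The right-hand side is negative for small $t$ by the choice of $q$, a contradiction.

**Step 4: conclusion.** By construction, $(c,a)$ minimizes $f$ on the $d$-dimensional manifold $\{(c',t\theta(c',u)):\|c'\|<r_0\}$. Lemma 3(a) with $\tau=+1$ completes the proof. ∎
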